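\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Aut}{\operatorname{Aut}}

\title{What a Trace Link Forgets:\\ Layers versus Match Arity in DSLTrans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DSLTrans trace link records that a source object took part in a match. It does not record which role the object played. We ask what this omission costs in the local fragment F-LNR: can a large match be replaced by many layers of small ones? With traces that record roles, a pattern of treewidth $w$ can be detected by rules that match $w+1$ objects.

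We prove three results. (i)~Take a connected pattern with $n$ elements of one class, whose links carry pairwise different many-to-many associations. Detecting it in DSLTrans requires match arity exactly $n$, for any number of layers, even if the pattern is a tree. This holds whether or not backward links must resolve uniquely. The other two results assume that they need not. (ii)~If a rule may select which matched objects to trace, the least arity for locating a given element of such a pattern is exactly the size of its largest block. (iii)~If traces are selective and source models are graphs whose edges are objects, then roles can be recovered. Whatever a transformation with role-recording traces detects or locates at arity $k$ can be detected or located without roles, at arity polynomial in $k$ for each fixed metamodel. If either hypothesis of (iii) is dropped, no function of $k$ suffices.

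The last result rests on a coding theorem. In a directed multigraph over a fixed set of labels, any $k$ nodes and edges lie in a set of $k^{O(1)}$ nodes and edges whose symmetries move them only as symmetries of the whole graph do.
\end{abstract}

\section{Introduction}

DSLTrans is a layered model transformation language designed for formal analysis~\cite{barroca}. L\'ucio~\cite{lucio} has recently proposed a cutoff-based verification method for its local, non-recursive fragment, F-LNR. Two parameters of a transformation appear throughout that method: the match arity $m$ and the depth $d$ of backward dependencies. Arity is the expensive one, because the SMT encoding has a variable for every binding of every match pattern.

It is therefore natural to try to exchange arity for depth. One would match a large pattern piece by piece and pass intermediate results from layer to layer. The only channel for these results is the trace, and a DSLTrans trace is an unordered set: a new element is traced from every object its rule matched. This paper studies how much that channel can carry.

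\subsection{Previous Work on Decomposing Patterns}

If intermediate results are ordered tuples, the answer is classical. A pattern of treewidth $w$ can be evaluated with $w+1$ variables~\cite{kv00}, and this is optimal for cores~\cite{dkv}. Lower bounds are proved with existential pebble games~\cite{kv95}. Object-creating queries~\cite{bonifati} and first-order interpretations~\cite{bk} also name new objects by ordered tuples.

\paragraph{What is new.}
Those games give no lower bound beyond treewidth, and those decompositions assume that the roles of stored objects are known. We obtain exact bounds for unordered traces, which exceed treewidth by an arbitrary amount. We also show that roles can be encoded in the shape of an unordered set when edges are objects. We know of no earlier study of this question for DSLTrans.

\subsection{Contributions of This Paper}

Call a pattern \emph{repetition-free} if its links carry pairwise different many-to-many associations.

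\begin{enumerate}
\item \textbf{The Arity Theorem.} Layers give no saving on a connected, repetition-free pattern over one class. With several classes, the largest connected single-class part is a lower bound (Theorem~\ref{thm:arity}).
\item \textbf{The Block Theorem.} With selective traces, the best way to locate an element of such a single-class pattern is to split the pattern at its cut vertices (Theorem~\ref{thm:block}).
\item \textbf{The Simulation Theorem.} Selective traces and edge objects together recover roles at polynomial cost in arity. Neither does so alone (Theorems~\ref{thm:sim} and~\ref{thm:both}).
\end{enumerate}

Table~\ref{tab:sim} summarizes the third contribution. The second and third use the monotone reading of backward links defined in Section~\ref{sec:defs}.

\begin{table}[h]
\centering
\caption{Worst-case arity needed to reproduce the alarms of a transformation with role-recording traces and arity $k\ge5$, over a fixed source metamodel.}
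\label{tab:sim}
\begin{tabular}{lcc}
\toprule
 & Edges are links & Edges are objects\\
\midrule
DSLTrans traces & unbounded & unbounded\\
Selective traces & unbounded & $k^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}

\begin{itemize}
\item Section~\ref{sec:example} gives an example, and Section~\ref{sec:defs} the definitions.
\item Sections~\ref{sec:arity}--\ref{sec:sim} prove the three main theorems.
\item Sections~\ref{sec:related}--\ref{sec:conclusion} discuss related work, limitations and open problems.
\item Appendix~\ref{app:unique} treats unique resolution, and Appendix~\ref{app:code} proves the coding theorem.
\end{itemize}

\section{Running Example: Deep Inheritance}
\label{sec:example}

Suppose a code generator should emit a warning when a class diagram has an inheritance chain of $n$ classes. The source has a class \texttt{Class} with a many-to-many association \texttt{super}. The obvious layered solution marks every class with an element \texttt{Depth1} and then repeats the following rule with increasing indices.

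\begin{verbatim}
rule Deeper {
    match    { any sub : Class   any sup : Class
               direct g : super -- sub.sup }
    apply    { old : Depth1   new : Depth2 }
    backward { old <--trace-- sup }
}
\end{verbatim}

This solution is wrong. The new element is traced from both \texttt{sub} and \texttt{sup}, so a single inheritance link is enough to reach every depth.

Cleverer rules do not help. Let $n=4$, and let $G$ have three classes with links $1\to2$, $2\to3$ and $1\to3$. We will see that, under the monotone reading, every transformation of arity three that warns on a chain of four classes also warns on $G$.

\section{The DSLTrans Fragment and Its Traces}
\label{sec:defs}

\subsection{Foundational Definitions}

We use the models, rules and layers of~\cite[Section~3]{lucio}, with no inheritance in the metamodels. Models are finite typed graphs with finite attribute domains. A \emph{match} is an injective map that preserves classes and links and satisfies the attribute guards. Rules have no indirect links or negative conditions. The \emph{arity} of a transformation is the largest number of match elements in one of its rules. The number of rules, the number of layers and the target metamodel are unrestricted. We write $M[S]$ for the part of $M$ induced on a set $S$ of objects.

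\begin{definition}[Trace Disciplines]
Each fresh target element receives a \emph{trace} in one of three ways.
\begin{description}
\item[DSLTrans:] the set of all matched objects, as in~\cite[Appendix~A.3]{lucio}.
\item[Selective:] the set of objects bound to a subset of the match elements, named by the rule.
\item[Labelled:] the tuple of objects bound to a tuple of match elements, named by the rule. Each backward link then names a position in the tuple.
\end{description}
\end{definition}

\begin{definition}[Backward Resolution]
Under the \emph{monotone reading}, a backward-linked apply element may be bound to any element of its class from an earlier layer whose trace contains all the linked objects. For labelled traces, they must be in the named positions. Each choice of bindings gives a firing.

The \emph{unique reading} requires in addition that, for each backward link, exactly one earlier element of the class be traced from the linked object.
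\end{definition}

Definition~3.4 of~\cite{lucio} states the unique reading, while the monotonicity argument of that paper uses the monotone one. They differ because a new source object can supply a second candidate and so disable a firing. We use the monotone reading unless we say otherwise.

\subsection{Detecting and Locating Patterns}

A \emph{pattern} $H$ is a nonempty typed graph without guards. To view it as a model, we give all objects of a class the same fixed attribute values. All models built for our lower bounds use these values.

An \emph{occurrence} of $H$ in $M$ is a map that preserves classes and links. It need not be injective. Requiring injectivity would make the question trivial, since small rules cannot tell a complete graph on $|H|-1$ objects from a larger one.

\begin{definition}[Detection and Simulation]
Fix a target class whose elements we call \emph{alarms}.
\begin{itemize}
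\item $T$ \emph{detects} $H$ if, for every $M$, it creates an alarm exactly when $H$ occurs in $M$.
\item $T$ \emph{locates} an element $r$ of $H$ if, for every $M$, the objects in the traces of alarms are exactly the images of $r$ under occurrences of $H$.
\item $T'$ \emph{simulates} $T$ if, on every well-formed source model, they agree on whether there is an alarm and on which objects lie in the traces of alarms.
\end{itemize}
\end{definition}

Every $H$ can be detected in one layer at arity $|H|$, with one rule for each way of merging its elements. With labelled traces, arity $w+1$ suffices for both detection and location when $H$ has treewidth $w$: process a tree decomposition bag by bag~\cite{kv00}.

\subsection{Transferring Firings}

The following lemma adapts the existential pebble game~\cite{kv95} to unordered traces.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $T$ have arity at most $m$, and let $H$ and $G$ be models. For each layer $\ell$ and each set $W$ of at most $m$ objects of $H$, let $A_\ell(W)$ be a set of injective maps $H[W]\to G$ that preserve classes, attribute values and links. Suppose that whenever $\ell'<\ell$, $g\in A_\ell(W)$, $|W'|\le m$ and $\emptyset\ne U\subseteq W\cap W'$, some $g'\in A_{\ell'}(W')$ satisfies
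\[
g(U)\subseteq g'(W')\ \text{ for DSLTrans traces},\qquad
g(U)=g'(U)\ \text{ for selective traces}.
\]
If a rule of layer $\ell$ fires on $H$ with match $\mu$, then it fires on $G$ with match $g\mu$ for every $g\in A_\ell(\operatorname{im}\mu)$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. The map $g\mu$ is a match. Consider a backward-linked apply element, and let $U$ be the set of objects of $H$ linked to it. It was bound to an element created in a layer $\ell'<\ell$ by a match $\mu'$ with image $W'\supseteq U$. Choose $g'$ as in the hypothesis. By induction the creating rule fires on $G$ with match $g'\mu'$. The trace of the corresponding element equals $g'(W')$ in the first case and contains $g'(U)$ in the second. In both cases it contains $g(U)$.
\end{proof}

\section{The Arity Theorem}
\label{sec:arity}

\subsection{Theorem Statement and Proof}

Let $s(H)$ be the largest number of elements of one class that induce a connected part of $H$. Connectivity ignores the directions of links.

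\begin{theorem}[Arity Theorem]
\label{thm:arity}
Let $H$ be repetition-free, over a metamodel without multiplicity constraints.
\begin{enumerate}
\item Under either reading, every DSLTrans transformation that detects $H$ has arity at least $s(H)$. In particular, if $H$ is connected and has one class, the least arity is exactly $|H|$.
\item If $H$ is a tree, then arity $s(H)+1$ suffices under the monotone reading.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove part~1 here for the monotone reading, and in Appendix~\ref{app:unique} for the unique reading. Put $n=s(H)$. Rules of arity zero ignore the source, so we may assume $n\ge2$. Let $K$ be a connected set of $n$ elements of a class $A$, and let $\tau$ be a spanning tree of $H[K]$. Each edge $e$ of $\tau$ has its own association, which we also call $e$. Suppose $T$ detects $H$ and has arity less than $n$.

\begin{enumerate}
\item \textbf{A model with one object fewer.} The objects of $G$ are the elements of $H$ outside $K$, together with the $n-1$ edges of $\tau$, which receive class $A$. For an edge $e$ of $\tau$ from $u$ to $v$, put an $e$-link from $\alpha$ to $\beta$ whenever $\alpha$ is a tree edge at $u$, $\beta$ is a tree edge at $v$, and $\alpha\ne\beta$. Every other association links all pairs of suitable classes.

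\item \textbf{The pattern does not occur.} An occurrence would send each $v\in K$ to a tree edge at $v$, and would not send both ends of an edge to that edge. It would therefore inject $n$ vertices into $n-1$ edges.

\item \textbf{Admissible maps.} Let $|W|<n$. Call an injective map on $W$ \emph{admissible} if it is the identity outside $K$ and sends each $v\in W\cap K$ to a tree edge at $v$. Such a map preserves the links of $H[W]$.

\item \textbf{Exchange.} If $g$ is admissible on $U\subseteq W$ and $|W|<n$, then some admissible $g'$ on $W$ has $g(U)\subseteq g'(W)$. It suffices to add one vertex $w_0\in K$ to $U$. Choose $z\in K\setminus W$, and let $w_0,e_1,w_1,\dots,e_t,w_t=z$ be the path in $\tau$. Give $e_1$ to $w_0$. If $w_1$ held $e_1$, give it $e_2$ instead, and continue in this way. The process stops because $z$ holds no edge. The image gains one edge and loses none.
\end{enumerate}

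The admissible maps satisfy Lemma~\ref{lem:transfer}. By step~4 with $U=\emptyset$, they exist on every $W$ with $|W|<n$. The alarm that $T$ raises on $H$ is therefore also raised on $G$, contradicting step~2.

For part~2, the maximal connected single-class sets form a tree. Root this tree and process it from the leaves. Let $K$ be such a set, and let $p$ be its neighbour in the parent set. Use one rule for each way of merging elements of $K$ in $H[K\cup\{p\}]$. The rule creates an element of a new class $D_K$. For each child set $K'$, it has a backward link to a $D_{K'}$-element from the element of $K$ adjacent to $K'$. The image of $p$ is the only object of its class in the new trace. Hence a later backward link from that class finds exactly the objects at which this branch of $H$ occurs. The rules for the root set create the alarm.
\end{proof}

\begin{corollary}[Chains]
\label{cor:chain}
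Over one class with one many-to-many association, detecting a directed chain of $n$ objects requires arity exactly $n$ in DSLTrans. With labelled traces, arity two suffices.
\end{corollary}

\begin{proof}
Build $G$ for the directed path $\tau$ and merge all its associations. Every link of $G$ goes from an earlier edge of $\tau$ to a later one, so $G$ has no chain of $n$ objects. Steps~3 and~4 are unchanged.
\end{proof}

\subsection{Significance}

The arity hierarchy is strict at every level, even with unboundedly many layers. For the patterns above, no refactoring can lower the exponent $m$ of the encoding in~\cite{lucio} by raising $d$. Part~2 explains why layering often works in practice. When neighbouring elements have different classes, the class of an object reveals its role.

\subsection{Claim Boundary}

\begin{description}
\item[What is proved:] The lower bound uses only that $T$ raises an alarm when $H$ has an injective match, and raises none when $H$ has no occurrence.
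\item[What is not claimed:] We do not determine the least arity for all patterns with repeated associations, or for cyclic patterns with several classes. Upper multiplicities can make the model $G$ ill-formed.
\end{description}

\section{Selective Traces}
\label{sec:block}

The rule of Section~\ref{sec:example} becomes correct if it may trace \texttt{sub} alone. One might expect further gains from selected sets of two or more objects. For locating an element of a repetition-free pattern over one class, there are none.

A \emph{block} of a connected pattern is a maximal set of elements that induces a connected part with no cut vertex of its own.

\begin{theorem}[Block Theorem]
\label{thm:block}
Let $H$ be connected and repetition-free, over one class and without multiplicity constraints, and let $r$ be an element of $H$. The least arity of a transformation with selective traces that locates $r$ is the size $b$ of the largest block of $H$.
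\end{theorem}

\begin{proof}
For the upper bound, process the blocks from the leaves towards $r$. Match each merged form of a block, check the blocks below it by backward links, and trace only its element nearest to $r$. A last rule of arity one checks all blocks at $r$.

For the lower bound, suppose $T$ locates $r$ with $L$ layers and arity $m<b$. Then $m\ge1$.

\begin{enumerate}
\item \textbf{An unravelling.} We build models $\Phi_0\subseteq\dots\subseteq\Phi_L$ whose objects are coloured by elements of $H$. The model $\Phi_0$ is a single object $o$ of colour $r$. To obtain $\Phi_{i+1}$, take each object $x$ of $\Phi_i$, say of colour $v$, and each $W\ni v$ with $|W|\le m$. Attach a fresh copy of $H[W]$, identifying its $v$ with $x$. Every block of $\Phi_L$ has at most $m$ objects. A colour-preserving occurrence of $H$ would be injective, so $\Phi_L$ has none.

\item \textbf{The model.} Form $G$ by adding $|H|$ uncoloured objects to $\Phi_L$. For each link $e$ of $H$ from $u$ to $v$, add all $e$-links from objects not coloured $u$ to objects not coloured $v$.

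Suppose an occurrence $h$ sends $u$ to an object of colour $u$. Then it sends every link at $u$ to a link of $\Phi_L$, so it also preserves the colours of the neighbours of $u$. By connectivity and step~1, no occurrence sends $r$ to $o$.

\item \textbf{Two kinds of maps.} Call an injective map $g$ \emph{displaced} if $g(v)$ never has colour $v$. Displaced maps preserve links. They extend to any larger subset of $H$ by means of uncoloured objects. Let $A_\ell(W)$ consist of the displaced maps on $W$ and the colour-preserving occurrences of $H[W]$ in $\Phi_{L-\ell+1}$.

\item \textbf{Transfer.} Take $g$, $U$ and $W'$ as in Lemma~\ref{lem:transfer}. If $g$ is displaced, extend $g|_U$. If $g$ preserves colours and $|U|\ge2$, precompose $g|_U$ with a permutation of $U$ without fixed points. The result is displaced and has the same image, and we extend it. If $g$ preserves colours and $U=\{u\}$, use the copy of $H[W']$ attached at $g(u)$ in $\Phi_{L-\ell+2}$.
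\end{enumerate}

On $H$, some alarm is traced from $r$. Transfer its firing by a copy attached at $o$ in $\Phi_1$. This gives an alarm on $G$ traced from $o$, contradicting step~2.
\end{proof}

\section{Recovering Roles from Edge Objects}
\label{sec:sim}

Many metamodels represent an edge as an object with two references, as with a transition between states or an arc of a Petri net. For such graphs, selective traces can do much more.

\begin{definition}[Graph Metamodel]
In a \emph{graph metamodel}, each class is a node class or an edge class. The only associations are a source and a target reference from each edge class to node classes. Every edge has exactly one source and one target, and there are no other multiplicity constraints. The \emph{label} of an object is its class together with its attribute values. We write $\lambda$ for the number of labels.
\end{definition}

\begin{theorem}[Simulation Theorem]
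\label{thm:sim}
Over a graph metamodel, every transformation with labelled traces and arity $k$ is simulated by a transformation with selective traces and the same number of layers, whose arity is bounded by a fixed polynomial in $k$ and $\lambda$.
\end{theorem}

The idea is to store a tuple inside a larger set whose shape reveals the roles. Some tuples admit no rigid set around them, because the model itself may be symmetric. It is enough that every remaining ambiguity comes from a symmetry of the model.

For a set $S$ of objects, let $\overline S$ be $S$ together with the ends of its edges. An edge of $M[S]$ may lack an end. A \emph{bundle} is the set of all edges with a given source, target and label.

\begin{definition}[Code]
A set $S\supseteq X$ is a \emph{code} for $X$ in $M$ if every automorphism of $M[S]$ agrees on $X$ with an automorphism of $M$ that fixes all nodes outside $S$.
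\end{definition}

\begin{theorem}[Coding Theorem]
\label{thm:code}
In every well-formed model of a graph metamodel, every set of at most $k$ objects has a code $S$ with $|\overline S|\le c$, where $c=O(\lambda^2k^{16})$.
\end{theorem}

The proof is in Appendix~\ref{app:code}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $T$ be the given transformation. A \emph{predicate} $P$ is a target class together with a list of trace positions. The \emph{fact} $P(\bar x)$ says that some element of that class has the objects $\bar x$ in those positions. Each rule of $T$ derives facts about its matched objects from earlier facts about them.

\paragraph{Shapes.}
A \emph{shape} $\gamma=(F,S,\bar x)$ consists of a well-formed model $F=\overline S$ with at most $c$ objects and a tuple $\bar x$ in $S$. There are finitely many shapes up to isomorphism. When we use a model as a match pattern, guards fix all its attribute values.

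Every edge of $F$ already has both of its references in $F$. So a match of $F$ in a well-formed model is an isomorphism onto the part induced on its image. Consequently,
\begin{equation}
\label{eq:aut}
\mu(S)=\mu'(S)\ \Longrightarrow\ \mu^{-1}\mu'|_S\in\Aut(F[S])
\end{equation}
for any two matches $\mu,\mu'$ of $F$.

\paragraph{The transformation $T'$.}
Introduce a target class $D_{P,\gamma}$ for each predicate and each shape with a tuple of the right length. A \emph{read} of $P$ at a copy of $\gamma$ is an apply element of class $D_{P,\gamma}$ with backward links to all objects in the copy of $S$. It \emph{asserts} $P$ of the copy of $\bar x$.

Put $k'=2c+\lambda(2c)^3$. Consider a well-formed model $W$ with at most $k'$ objects, a set of reads in $W$, a predicate $P$, and a copy $(F,S,\bar x)$ of a shape $\gamma$ in $W$. Suppose that, for every $\pi\in\Aut(F[S])$, some rule of layer $\ell$ of $T$ derives $P(\pi\bar x)$ from a match in $W$ and the asserted facts. Then layer $\ell$ of $T'$ has a rule that matches $W$, performs the reads, and creates a $D_{P,\gamma}$-element with trace $S$. This defines finitely many rules.

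\paragraph{Soundness.}
We claim that each $D_{P,\gamma}$-element created by layer $\ell$ has trace $\mu(S)$, for a match $\mu$ of $F$ such that $T$ derives all the facts $P(\mu\pi\bar x)$ by layer $\ell$. Assume this for earlier layers. A read at a match $\mu'$ can succeed only if $\mu'(S)\subseteq\mu(S)$ for such a $\mu$. The two sets have the same size, so they are equal. By~\eqref{eq:aut}, the asserted fact is true. The claim for layer $\ell$ now follows from the definition of its rules.

\paragraph{Completeness.}
Suppose $T$ derives $P(\bar x)$ on $M$ by layer $\ell$, and let $S$ be any code for the entries of $\bar x$ with $|\overline S|\le c$. Let $\gamma$ be the shape of $(M[\overline S],S,\bar x)$. We show by induction on $\ell$ that $T'$ creates a $D_{P,\gamma}$-element with trace $S$ by layer $\ell$.

We may assume that a firing in layer $\ell$ derives the fact. Let $X$ be its set of matched objects, and let $S_1$ be a code for $X$ given by Theorem~\ref{thm:code}. It is also a code for every subset of $X$. Put $W_0=\overline S\cup\overline{S_1}$. Enlarge $W_0$ to a set $W$ that contains exactly $\min(|\beta|,2c)$ edges of each bundle $\beta$ between nodes of $W_0$. Then $|W|\le k'$.

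Let $\pi\in\Aut(M[S])$. Choose $\alpha\in\Aut(M)$ that agrees with $\pi$ on $\bar x$ and fixes the nodes outside $S$. It permutes the nodes of $W$ and preserves the sizes of bundles. Both $\bar x$ and $\pi\bar x$ lie in $W$. Hence we can adjust $\alpha$ within bundles so that $\alpha(W)=W$, while keeping $\alpha\bar x=\pi\bar x$.

The image of our firing under $\alpha$ derives $P(\pi\bar x)$. Its premises are earlier facts about $\alpha(X)$, and $\alpha(S_1)$ is a code for each of their tuples, with $\overline{\alpha(S_1)}\subseteq W$. By induction the corresponding reads succeed. The rule that matches $M[W]$ and performs these reads for all $\pi$ belongs to $T'$. It creates the required element.

\paragraph{Alarms.}
The empty set and every singleton are codes for themselves. Whenever a rule stores an alarm predicate with no position on the empty set, or with one position on a singleton, let it also create an alarm with that trace. By soundness and completeness, $T'$ simulates $T$.
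\end{proof}

\begin{theorem}[Both Hypotheses Are Needed]
\label{thm:both}
Let $n\ge3$.
\begin{enumerate}
\item Over one class with one many-to-many association, some labelled transformation of arity $3$ is not simulated by any selective transformation of arity less than $n$.
\item Over the graph metamodel with one node class and one edge class, some labelled transformation of arity $5$ is not simulated by any DSLTrans transformation of arity at most $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, detect the directed $n$-cycle $H$, which has treewidth two. Let $G$ be the rationals, with a link from $x$ to $y$ when $x<y$. For $|W|<n$, let $A_\ell(W)$ contain all injective link-preserving maps. Given $g$ and $U\subseteq W'$, order the acyclic graph $H[W']$ topologically. Embed this order in the rationals so that $U$ goes onto $g(U)$. Lemma~\ref{lem:transfer}, whose proof does not use finiteness, gives an alarm on $G$. Its derivation involves finitely many objects. So the alarm is also raised on a finite acyclic model.

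For part~2, raise an alarm when some closed walk of length $n$ avoids some node. Use facts $Q_j(x,s,u)$, meaning that a walk of length $j$ from $s$ to $u$ avoids $x$. One step matches $x$, $s$, $u$, an edge and its target, so arity five suffices.

Let $G$ be the directed $n$-cycle, and let $H$ be $G$ with an isolated node $x$ added. An alarm is required on $H$ and forbidden on $G$. For $|W|\le n$, let $A_\ell(W)$ contain the maps that fix $W\setminus\{x\}$ and send $x$, if present, to a node of $G$ outside $W$. Such maps exist. Given $g$ and $U\subseteq W'$ with $x\in U$, keep $g(x)$ if it lies outside $W'$, and otherwise choose any allowed image. In both cases $g(U)\subseteq g'(W')$. If $x\notin U$, any $g'$ works. Lemma~\ref{lem:transfer} gives an alarm on $G$.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Model Transformation Languages}

Our rule semantics comes from L\'ucio~\cite{lucio}, building on~\cite{barroca}. That work bounds the size of counterexamples for a given transformation. We ask which transformations exist at a given arity, and we do not use its cutoff theorem. The trace classes of QVT Relations~\cite{qvt} have a separate property for each pattern variable, and so correspond to our labelled discipline.

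\subsection{Pebble Games and Dualities}

The connection between variables and treewidth is due to Kolaitis and Vardi and to Dalmau, Kolaitis and Vardi~\cite{kv00,dkv}. The unravelling at single objects in Theorem~\ref{thm:block} is familiar from monadic Datalog~\cite{fv}. What we add there is the permutation argument that makes larger sets useless.

The pigeonhole models behind Theorem~\ref{thm:arity} are based on the dual of a tree constructed by Ne\v set\v ril and Tardif~\cite{nt}. The exchange step is an instance of the Mendelsohn--Dulmage property of matchings~\cite{md}. Unordered sets also replace tuples in the higher-order graph networks of Morris et al.~\cite{morris}. Those networks count, and our theorems make no claim about them.

\subsection{Breaking Symmetries}

Lehner~\cite{lehner} and Babai~\cite{babai} break the automorphisms of infinite graphs by colouring edges and vertices, respectively. Their colourings may use the whole graph. A code must have size independent of the graph, and it must control automorphisms of the selected part that need not extend to the graph.

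Our construction uses a local form of the Gy\H ori--Lov\'asz theorem~\cite{gyori,lovasz}. Its proof (Lemma~\ref{lem:grow}) is Gy\H ori's cascade argument, following the exposition of Hoyer and Thomas~\cite{ht}.

\section{Threats to Validity}

\textbf{Internal validity.} The results concern the semantics of Section~\ref{sec:defs}. An engine whose rules can inspect target links, or use target attributes to resolve backward links, has additional memory. Only part~1 of Theorem~\ref{thm:arity} is proved for the unique reading.

\textbf{External validity.} Theorem~\ref{thm:sim} covers binary edge objects. It does not cover relationship objects with more ends, or further direct associations. Its polynomial has high degree, and the simulation uses very many rules. It is an expressiveness result and not a practical compiler.

\textbf{Construct validity.} Simulation preserves alarms and the objects they are traced from. It does not reproduce entire target models. The lower bounds apply all the more to stronger notions of equivalence.

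\section{Conclusion and Future Work}
\label{sec:conclusion}

On connected, repetition-free patterns over one class, DSLTrans layers do not save a single match element. Selective traces allow an element to be located by splitting at cut vertices, and allow nothing better. On graphs with edge objects, selective traces recover all roles at polynomial cost in arity.

We leave three questions open.
\begin{itemize}
\item \textbf{Unmodified DSLTrans.} Can it detect all patterns of bounded treewidth at bounded arity over a graph metamodel? The example in Theorem~\ref{thm:both}(2) uses inequalities and does not settle this.
\item \textbf{Other metamodels.} Does a coding theorem hold for every acyclic system of mandatory to-one references?
\item \textbf{The exponent.} What is the least possible overhead in Theorem~\ref{thm:sim}?
\end{itemize}

\appendix

\section{The Arity Theorem under Unique Resolution}
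\label{app:unique}

Keep $n\ge2$, $K$, $A$ and $\tau$ from the proof of Theorem~\ref{thm:arity}. A \emph{$\tau$-link} is a link whose association is an edge of $\tau$.

\subsection{The Dual of the Tree}

The objects of $D_0$ are the functions $d$ that assign to each $v\in K$ a tree edge at $v$. For an edge $e$ from $u$ to $v$, there is an $e$-link from $d$ to $d'$ unless $d(u)=e=d'(v)$. The tree $\tau$ does not occur in $D_0$: for an occurrence $h$, the map $v\mapsto h(v)(v)$ would inject $K$ into the edges of $\tau$.

\begin{lemma}[Every Object Is Reached]
\label{lem:hit}
Let $F$ be a tree of $\tau$-links with fewer than $n$ elements. Every $d\in D_0$ lies in the image of an occurrence of $F$.
\end{lemma}

\begin{proof}
For a tree edge $e$ at $v$, the \emph{branch} $(v,e)$ consists of $v$, $e$ and all of $\tau$ beyond $e$. Say that $x\in F$ \emph{carries} $(v,e)$ if this branch occurs in $F$ with $v$ sent to $x$. Since $F$ has at most $n-2$ links, some association $e_0$ of $\tau$ is missing from $F$.

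Some $x_0\in F$ carries none of the branches $(v,d(v))$. Otherwise, let each element of $F$ select the first link of a branch it carries. There are fewer links than elements, so some link is selected by both of its ends. The two branches together contain every edge of $\tau$, including $e_0$, which is impossible.

Form a graph $F^*$ on the pairs $(x,v)\in F\times K$. For each $e$-link from $x$ to $y$, where $e$ runs from $u$ to $v$, join $(x,u)$ to $(y,v)$ by an $e$-link. Thus $F^*$ arises from $F$ by splitting elements. It is a forest, and the pairs $(x_0,v)$ lie in different components. An occurrence of $F$ in $D_0$ amounts to assigning to each $(x,v)$ a tree edge at $v$, so that no $e$-link has $e$ assigned to both ends.

Start by assigning to every $(x,v)$ the edge at $v$ that points towards $e_0$. This is valid. Now reassign each $(x_0,v)$ to $d(v)$, and propagate as follows. Suppose $(y,w)$ has been reassigned to an edge $e$ such that $y$ does not carry $(w,e)$. For each neighbour $(y',w')$ across an $e$-link, there is then an edge $e'\ne e$ such that $y'$ does not carry $(w',e')$. Reassign that neighbour to $e'$.

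The propagation always moves away from $(x_0,v)$, so it ends and visits no pair twice. Whenever a reassigned pair holds $e$, none of its $e$-neighbours does. The result is therefore an occurrence that sends $x_0$ to $d$.
\end{proof}

\subsection{Two Models on Which the Same Rules Fire}

Let $D_1$ be one object with a loop for each association of $\tau$. For $i=0,1$, replace every link of $D_i$ by $n$ parallel copies. Take a finite covering graph with no undirected cycle of length at most $n$. Every finite multigraph has such a cover, because free groups are residually finite.

Let $G_i$ consist of $|H|+1$ disjoint copies of this cover, as objects of class $A$, and $|H|+1$ objects of each other class. Associations outside $\tau$ link all pairs of suitable classes.

An occurrence in $D_i$ of a tree with at most $n$ elements lifts to the cover, through any chosen preimage of one element. If we use different parallel copies for different links, the lift is injective, because there are no short cycles. Hence $H$ has an injective match in $G_1$. It has no occurrence in $G_0$, since $\tau$ has none in $D_0$.

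Consider a match pattern with fewer than $n$ elements. If its $\tau$-links contain an undirected cycle, or its guards fail on the fixed attribute values, it matches in neither model. Otherwise it matches in both: lift its trees into different copies of the cover.

In the second case, suppose the pattern has at least two elements, one of them of class $C$. Then every object $o$ of class $C$ lies in at least two matches. For $C=A$, a first match comes from Lemma~\ref{lem:hit} in $G_0$ and is immediate in $G_1$. For other classes it is immediate. For a second match, change the parallel copy used by a $\tau$-link at $o$. If there is no such link, move another tree or element to an unused place.

Now let $T$ have arity less than $n$. We show by induction on layers that each rule is of one of two kinds. Either it has no firing in either model, or it is \emph{live}: it has matches in both models and fires once on each match.

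Take a backward link from an object of class $C$ to a target class $D$. Suppose some earlier live rule creates $D$ and has at least two match elements, one of class $C$. Then there are at least two candidates, and the link fails at every object. Otherwise, all candidates come from live rules of arity one. Their number is the same for every object of class $C$ in both models. Each of them has a singleton trace, so none can resolve an apply element linked to two different objects. Resolution therefore succeeds for all matches of the rule in both models, or for none.

Thus $T$ raises an alarm on $G_0$ if and only if it does on $G_1$. It does not detect $H$. \qed

\section{Proof of the Coding Theorem}
\label{app:code}

The \emph{boundary} of a set of nodes consists of its members that have a neighbour outside it.

\subsection{Growing Disjoint Connected Sets}

\begin{lemma}[Growth or Cut, after Gy\H ori]
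\label{lem:grow}
In a finite undirected graph, let $V_1,\dots,V_b$ be disjoint connected sets with $v_i\in V_i$. At least one of the following holds.
\begin{enumerate}
\item There are disjoint connected sets $V_i'\ni v_i$ with $|V_1'|=|V_1|+1$ and $|V_i'|=|V_i|$ for $i>1$.
\item Some set $Z\supseteq\{v_1,\dots,v_b\}$ with $|Z|\le\sum_i|V_i|$ has at most $b-1$ boundary nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the first alternative fails. A \emph{system} is a family of disjoint connected sets $V_i\ni v_i$ of the given sizes. A node is \emph{uncovered} if it lies in none of them.

A \emph{cascade} is a sequence $w_1,\dots,w_t$ with the following properties. Each $w_j$ lies in some $V_i\setminus\{v_i\}$ with $i>1$. Let $R_j$ be the component of $V_i\setminus\{w_j\}$ that contains $v_i$, and let $R_0=V_1$. Then $w_j$ has a neighbour in some $R_h$ with $h<j$, and $w_j\notin R_h\cup\{w_h\}$ for $1\le h<j$. It follows that
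\begin{equation}
\label{eq:nest}
R_h\cup\{w_h\}\subseteq R_j\quad\text{if $h<j$ and $w_h,w_j$ lie in the same $V_i$.}
\end{equation}
Choose a system and cascade for which $(|R_1|,\dots,|R_t|)$ is lexicographically greatest. A proper extension of a vector counts as greater.

We claim that no uncovered node has a neighbour in any $R_j$, for any system and cascade whose vector is a prefix of the greatest one. Take a counterexample with $j$ least, and let $a$ be the uncovered node. Then $j>0$, since the first alternative fails. Also $a$ has no neighbour in $R_h$ for $h<j$. Let $w_j\in V_i$.

\begin{itemize}
\item Suppose $V_i\ne R_j\cup\{w_j\}$. Extend a spanning tree of $R_j\cup\{w_j\}$ to $V_i$, and replace a leaf outside $R_j\cup\{w_j\}$ by $a$. By~\eqref{eq:nest} and the choice of $j$, the sets $R_h$ with $h<j$ do not change, while $R_j$ grows. The cascade $w_1,\dots,w_j$ contradicts maximality.
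\item Otherwise replace $w_j$ by $a$. The cascade $w_1,\dots,w_{j-1}$ keeps its sets. The node $w_j$ is now uncovered and has a neighbour in one of them. This contradicts the choice of $j$.
\end{itemize}

For the greatest cascade, put $R=\bigcup_{j\ge0}R_j$ and $Z=R\cup\{w_1,\dots,w_t\}\cup\{v_1,\dots,v_b\}$. A neighbour of $R$ outside $Z$ would be covered, by the claim, and could be appended to the cascade. So the boundary of $Z$ lies in $Z\setminus R$. By~\eqref{eq:nest}, this set has one node in each $V_i$ with $i>1$: the last $w_j$ there, or $v_i$ if there is none.
\end{proof}

\subsection{Constructing the Code}

Let $X$ be a set of at most $k$ objects of $M$. Put $\kappa=2k$, $N=3\kappa+4$ and $s=N^2+1$. Connectivity and cycles ignore directions. Loops and parallel edges count as cycles.

\paragraph{Step 1: Choose a region.}
Start with the set $Y$ of nodes of $\overline X$. Let $v_1,\dots,v_b$ be its boundary, so $b\le\kappa$. Ignore the other nodes of $Y$, and use Lemma~\ref{lem:grow} to grow the sets $\{v_i\}$, one node at a time, to size $s$.

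If this fails, we obtain a set $Z$ of at most $\kappa s$ nodes such that $Y\cup Z$ has fewer than $b$ boundary nodes. Replace $Y$ by $Y\cup Z$ and start again. There are at most $\kappa$ failures.

We end with $|Y|\le\kappa+\kappa^2s=O(k^4)$ and a boundary $v_1,\dots,v_b$, possibly empty. We also have disjoint connected sets $V_i$ of size $s$ with $V_i\cap Y=\{v_i\}$.

\paragraph{Step 2: Record the region.}
Let $S_0$ consist of $Y$ and some edges from each bundle between nodes of $Y$. Keep a bundle of size at most $k$ in full. From a bundle of size $q>k$, keep $k+j$ edges, where $j$ is the number of different sizes in $(k,q]$ that occur among these bundles. Include the edges of $X$ among those kept.

The number of edges kept determines the size of the bundle. There are at most $\lambda|Y|^2$ bundles, so $|S_0|=O(\lambda^2k^{16})$.

\paragraph{Step 3: Attach markers.}
Fix a spanning tree of each $V_i$, rooted at $v_i$. Call $v_i$ \emph{wide} if it has at least $N$ children. Otherwise, the subtree of some child has more than $N$ nodes. List the edge to that child, which we call the \emph{first edge}, followed by the edges of its subtree in breadth-first order.

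A boundary node that is not wide has one of three types, according to its component in $M[S_0]$:
\begin{description}
\item[Type 1:] the component is a tree with no other boundary node.
\item[Type 2:] the component is a tree with exactly two boundary nodes, neither of them wide.
\item[Type 3:] the component has a cycle, a wide node, or at least three boundary nodes.
\end{description}
For $\sigma_i\in\{2,\dots,N\}$, the \emph{marker} at $v_i$ is defined as follows.
\begin{itemize}
\item At a wide node, take $\sigma_i$ edges to children and omit the children.
\item Otherwise, take the first $\sigma_i$ listed edges with their ends. For type~1, omit all leaves other than $v_i$. For types~2 and~3, omit only the lower end of the last edge.
\end{itemize}
An edge with an omitted end is a \emph{tip}. A first edge is never a tip, since $\sigma_i\ge2$. Let $S$ be $S_0$ together with the markers. Each marker meets the rest of $M[S]$ only at its root, and $|\overline S|=O(\lambda^2k^{16})$.

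\paragraph{Step 4: Weights for type 3.}
Let $t$ be the tip of a type-3 marker at $v_i$. Call a bridge of its component, with both ends in $S$, a \emph{guard} of $t$ if the side containing $t$ has no cycle and no other tip.

The first edge of the marker is a guard. By the definition of type~3, no edge of another marker is a guard. Whether an edge of $S_0$ is a guard does not depend on the marker sizes. All guards separate $t$ from one fixed cycle or tip, so they are linearly ordered by their distance from $t$.

The \emph{weight} of $t$ is the number of edges on its side of the last guard. It equals $\sigma_i$ plus a constant that does not depend on the marker sizes.

\paragraph{Step 5: Reflections for type 2.}
Consider a component with two markers of type~2. Allow each size to take two consecutive values. We claim that for at least one of the four choices, no automorphism exchanges the two tips.

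Suppose otherwise. Such an automorphism reverses the path between the tips. It cannot exchange the source and target of a fixed edge. So the path has an even number of edges, and its middle node $z$ is fixed.

Raising a marker size by one lengthens the path by zero or one, because the order is breadth-first. By parity, the depths of both tips are the same in all four choices. Hence for one of the two markers, say the one at $v_j$, the node $z$ lies outside $V_j$ in all four choices.

Vary $\sigma_j$ alone. The node $z$ stays the same. The branch at $z$ that contains this marker gains an edge, while the branch that contains the other tip does not change. These branches cannot be isomorphic both times, which proves the claim.

\paragraph{Step 6: Choose the sizes.}
We choose the $\sigma_i$ so that:
\begin{enumerate}
\item[(a)] components that contain a tip have pairwise different numbers of edges;
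\item[(b)] within a component, wide nodes have different marker sizes, and type-3 tips have different weights;
\item[(c)] no automorphism exchanges the tips of a type-2 component.
\end{enumerate}
Treat the components one at a time. Outside type~2, each size must avoid at most $\kappa$ values for (b), and the last size in a component must avoid at most $\kappa$ more for (a).

For type~2, take the sizes from $\{2,3\}$ and $\{\sigma,\sigma+1\}$. At most $3\kappa$ of the $N-2$ possible values of $\sigma$ let one of the four choices violate (a). Pick another value and apply Step~5.

\paragraph{Step 7: The boundary is fixed.}
Let $\pi\in\Aut(M[S])$. By (a), it maps each component that contains a tip to itself. We show that it fixes every wide node and every first edge.
\begin{itemize}
\item In a component with a wide node, the wide nodes are the only nodes with at least two tips. They are fixed by (b).
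\item A type-3 tip is the only tip at its node, so it is mapped to a type-3 tip. It is fixed by (b). Hence all its guards are fixed, including the first edge.
\item In type~2, both tips are fixed by (c). So is the path between them, which contains both first edges.
\item In type~1, let $J$ be the smallest subtree containing all tips. It is the marker without an initial unbranched path, and this path contains the first edge. The subtree $J$ is invariant, and exactly one edge leaves it. So the initial path is fixed edge by edge.
\end{itemize}
A fixed edge has fixed ends. Thus $\pi$ fixes every boundary node and preserves the set of nodes of each marker. In particular, $\pi(Y)=Y$.

\paragraph{Step 8: Extend the automorphism.}
By Step~2, $\pi|_Y$ preserves the size in $M$ of every bundle between nodes of $Y$. Extend $\pi|_{S_0}$ to these bundles by arbitrary bijections, and fix all other objects. An edge that does not have both ends in $Y$ has each end outside $Y$ or on the boundary, so its ends are fixed. We obtain an automorphism of $M$ that agrees with $\pi$ on $X$ and fixes all nodes outside $S$. Hence $S$ is a code for $X$. \qed

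\end{document}
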